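# One Pointer Suffices: Greedy Decision Trees on Designed Graphs Are Universal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

TREE-G extends decision trees to graphs by letting a split point to a vertex subset produced by an earlier split. We ask what its greedy training procedure can learn. For every efficient learner of binary labels, we construct a directed graph of polynomial size on which each example is written together with an independent random tag. On a prescribed polynomial number of such examples, one fully grown TREE-G tree with pointers only to the parent matches the learner's expected error up to ε. This holds for every data distribution and every way of breaking ties. If gains are resolved only to inverse-polynomial accuracy and the input distribution is fixed, the power of TREE-G over designed encodings is exactly that of efficient non-uniform statistical query learning. As an application, exact greedy training learns parities from graphs on which kernels and noisy gradient descent fail. Assuming a recently announced communication lower bound, no table of quasi-polynomially many engineered features lets an ordinary tree of quasi-polynomial size approximate parities under all input distributions.

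## 1 Introduction

Decision trees are trained by a very simple rule: take the split that reduces impurity the most, and never reconsider it. The candidate features are fixed in advance, so trees are usually regarded as selecting features, whereas neural networks learn them.

Bechler-Speicher, Globerson and Gilad-Bachrach (2024) challenged this division with TREE-G. Each of its splits partitions the examples and also partitions a set of vertices inside each example. Later splits can point to the resulting subsets. They found that TREE-G competes well with graph neural networks (GNNs), graph kernels and other tree methods, and they exhibited pairs of graphs that it separates while GNNs or pointer-free trees do not. Such examples show that a useful tree exists. They leave open what greedy training can find.

For neural networks, the corresponding question has a general answer. If the architecture may be designed, stochastic gradient descent can emulate every efficient learner (Abbe and Sandon 2020). With coarse gradients it has the power of statistical query (SQ) learning (Abbe et al. 2021).

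We prove the analogous results for TREE-G, with the graph playing the role of the architecture. There are three obstacles. The labels affect the computation only through which split wins. Every update of a vertex subset must be a winning split, so it permanently separates some training examples from the rest. Finally, the intended split must beat every other combination of feature, walk, subset, aggregation and threshold.

We build a graph on which almost all of these combinations take the same value on every example. The remaining splits form a menu, and choosing from it advances a Boolean circuit by one layer. We then design menus whose winners spell out a labeled sample.

**The main contributions** are:

1. Greedy TREE-G with parent pointers emulates any efficient learner on a designed graph (Theorem 4.3).
2. With approximate gains and a fixed input distribution, its power over designed encodings equals that of efficient non-uniform SQ learning (Theorem 4.4).
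3. TREE-G is separated from kernels and noisy gradient descent (Corollary 5.1). Given a recent communication lower bound, it is also separated from single trees on engineered features (Theorem 5.2).

These results concern the reach of the training rule. The graphs are artificial and the trees have polynomial depth, so the results do not explain performance on benchmarks.

## 2 Related Work

**Universality of training rules.** The closest results are those of Abbe and Sandon (2020) and Abbe et al. (2021). We take from them the question, and the plan of extracting a sample and passing it to an embedded circuit. Their extraction reads numerical gradients, which a tree does not have. Feldman (2008) simulates correlational statistical queries by selection among mutations, and Theorem 4.4 uses selection among splits in a similar spirit. The SQ model is due to Kearns (1998).

**Theory of decision trees.** Guarantees for greedy trees usually require structure in the target, such as a weak-learning condition (Kearns and Mansour 1999) or a staircase condition (Tan, Klusowski and Balasubramanian 2024). Gan et al. (2024) show that autoregressive trees can represent general computations, but they do not show that training finds them. The subset mechanism originates in Set-Trees (Hirsch and Gilad-Bachrach 2021). We know of no earlier theorem in which impurity-based induction emulates arbitrary efficient learners.

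## 3 Programming TREE-G

### 3.1 Preliminaries

We use TREE-G for graph labeling with labels in $\{0,1\}$. Trees have *nodes* and graphs have *vertices*. An example is a directed graph on $V$ together with feature vectors in $\mathbb R^V$. We write $A_{vu}=1$ for an edge $u\to v$, and $\circ$ for the entrywise product.

A split selects a feature $f$, a walk length $0\le d\le d_{\max}$, an available subset $S$, and a walk type:

| Walk type | Vector $z$ | Entries aggregated |
|---|---|---|
| source | $A^d(1_S\circ f)$ | $V$ |
| cycle | $\mathrm{diag}(A^d)\circ f$ | $S$ |
| target | $A^df$ | $S$ |
| target-source | $A^d(1_S\circ f)$ | $S$ |

The example is routed by whether the sum, mean, minimum or maximum of these entries exceeds a threshold $\theta$. The split also generates the set $\{v\in S:z_v>\theta'\}$ and its complement in $S$. Here $\theta'=\theta/|S|$ for the sum, and $\theta'=\theta$ otherwise.

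We use ancestor distance $a=1$, one of the settings in the original experiments. The available subsets are then $V$ and the two subsets generated by the parent. We allow any $d_{\max}\ge1$. The features are exactly those that we specify.

Suppose a node holds $N$ examples with mean label $\bar y$. Separating a set $E$ from the others reduces the squared loss by the *gain*

$$\Delta(E)=\frac{N}{|E|(N-|E|)}\Big(\sum_{i\in E}(y_i-\bar y)\Big)^2. \tag{1}$$

The gain is zero if one side is empty. The Gini criterion differs only by a constant factor. *Greedy training* takes a split of maximum gain at each node, stops where no gain is positive, and labels leaves by majority. Ties, including ties between thresholds, may be broken adversarially.

### 3.2 Menu Programs

A *menu program* reads a bit string $w$ and has rounds $0,\dots,R$. Round $t$ offers a nonempty list of options, of which one, $j_t$, is chosen. Option $j$ has an *exit bit* $e_{t,j}$. The exit bits of round 0 are bits of $w$.

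The other exit bits come from a circuit with layers $1,\dots,R+1$. It has two kinds of wires.

- A *port* in layer $t\le R$ carries either a bit of $w$ or a Boolean function of $j_t$, possibly a constant.
- A *gate* in layer $t\ge2$ reads four distinct wires of layer $t-1$ and computes
$$\mathrm{out}(\beta)=\beta_1\beta_2\oplus\beta_3\oplus\beta_4.$$

Each option of round $t\ge1$ has its own *exit wire* in layer $t$, which carries $e_{t,j}$ and feeds no gate. Exit wires are ports carrying bits of $w$ when $t=1$, and gates otherwise. Layer $R+1$ consists of one dummy gate.

With constants, the gate implements copying, AND and NOT. A program can therefore evaluate any circuit on $w$ and the past choices $j_1,j_2,\dots$, using one round per layer. The function $\mathrm{out}$ stays balanced when any one input is fixed. This is correlation immunity (Siegenthaler 1984), and it will make longer walks uninformative.

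### 3.3 The Graph of a Program

The graph contains two copies, $V^0$ and $V^1$, of the following structure.

- A port $P$ has a *block* of two vertices $(P,b)$, $b\in\{0,1\}$. The output of $(P,b)$ is $b$.
- A gate $Q$ has a block of sixteen vertices $(Q,\beta)$, $\beta\in\{0,1\}^4$. The output of $(Q,\beta)$ is $\mathrm{out}(\beta)$.
- If $P_i$ is the $i$th input of $Q$, every vertex of $P_i$ whose output differs from $\beta_i$ has an edge to $(Q,\beta)$.
- Each layer $t\le R$ has a *trigger* vertex and a *sink* vertex.
- There are $32q+3$ padding vertices, where $q$ is the number of gates.

Each trigger has edges to both sinks of its layer. A vertex of an exit wire has an edge to one sink of its layer: the sink in its own copy if its output is 1, and the other sink otherwise.

Add three further vertices $o_0,o_1,o_*$. Both $o_0$ and $o_1$ have edges to all of $V^1$, and $o_1$ also has an edge to $o_*$. The graph is acyclic and does not depend on $w$.

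There is one binary feature per option. The feature $f_{0,j}$ is the indicator of $o_e$, where $e=e_{0,j}(w)$. For $t\ge1$, consider the non-exit wires of layer $t$ together with the exit wire of option $j$. In both copies, $f_{t,j}$ equals 1 on:

- the whole block of each gate among these wires;
- the vertex $(P,b)$ of each port among them, where $b$ is the port's value when $j_t=j$;
- the trigger of layer $t$.

It equals 0 elsewhere.

Given $w$ and the choices, every wire $P$ has a value $v_P$, and every block has a *true vertex*. This is $(P,v_P)$ for a port and $(Q,(v_{P_1},\dots,v_{P_4}))$ for a gate.

Fix a copy $r$. Put $S_1=V^1$ if $r=1$, and $S_1=V\setminus V^1$ if $r=0$. Let $S'_{t+1}$ consist of the sink of layer $t$ and the non-true gate vertices of layer $t+1$, all in copy $r$. Put $S_{t+1}=S_t\setminus S'_{t+1}$. Thus $S_t$ records the computation through layer $t$.

The root of the tree is called *regular*. A node of depth 1 is regular if its parent generates $V^1$ and $V\setminus V^1$. A node of depth $t\ge2$ is regular if its parent generates $S_t$ and $S'_t$, for fixed $r,j_1,\dots,j_{t-1}$. These conditions must hold for every $w$ that reaches the node.

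### 3.4 Reading Examples Through Comparisons

The *spine* of the tree is the path on which all exit bits are 0. An example that leaves the spine cannot be inspected again, so we read an example through the splits that it causes to lose.

Let $C,W_1,\dots,W_I,Z$ be disjoint sets of examples. All examples in $C$ have the same label, and each of the other sets has at most one element. A *probe* offers the exit sets

$$E_0=C,\qquad E_j=C\cup W_j\cup Z\quad(1\le j\le I).$$

Adding an example with the label of $C$ improves the gain. Adding one with the opposite label lowers it by a larger amount. An oppositely labeled example in $Z$ therefore makes option 0 win, and it stays on the spine.

## 4 Theoretical Properties

All proofs appear in the Appendix. The first lemma accounts for every split that TREE-G can try.

**Lemma 4.1.** *At a regular node of depth $t\le R+1$, each available split does one of the following to the inputs that reach the node.*

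1. *It sends them all the same way.*
2. *It separates them by a root exit bit $e_{0,j}$, where $t\ge1$.*
3. *It executes an option $j$ of round $t\le R$. That is, it separates them by $e_{t,j}$, and its children are regular with $j_t=j$. At the root, regularity is asserted only for the child with exit bit 0.*

*For $t\le R$, every option of round $t$ is executed by some available split.*

The second lemma shows that probes work under any tie-breaking rule.

**Lemma 4.2.** *Consider a probe at a node with $N$ examples, where both labels have frequency at least $\gamma$. Suppose $C$ consists of $c<N-2$ examples of label $\ell$, and*
$$\frac4c+\frac{(c+2)^2}{N-c-2}<\gamma^2.$$
*Then the best gain is positive, and the following hold.*

- *(a) If $Z$ holds an example of label $1-\ell$, option 0 is the only best option.*
- *(b) Otherwise, if some $W_j$ holds an example of label $\ell$, every best option is such a $j$.*
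- *(c) If $Z$ is empty and no $W_j$ holds an example of label $\ell$, every best option has exit set $C$.*

A *learner of size $T$* is a Boolean circuit $\mathcal L$ with at most $T$ inputs and gates. It receives $m$ labeled examples from $\{0,1\}^n\times\{0,1\}$, random bits and a test point, and it outputs a prediction. Let $\mathrm{err}(\mathcal L,\mathcal D)$ be its error probability when the examples and the test point are independent draws from $\mathcal D$. Every polynomial-time learning algorithm gives such circuits of polynomial size.

**Theorem 4.3 (Universality).** *Given a learner $\mathcal L$ of size $T$ and $\varepsilon\in(0,1)$, one can construct in time $\mathrm{poly}(T,1/\varepsilon)$:*

- *a directed acyclic graph $G$;*
- *a distribution of bit strings $\omega$, called tags;*
- *a binary feature matrix $X(x,\omega)$, each entry of which is a constant, a bit of $(x,\omega)$, or the negation of such a bit;*
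- *a sample size $M\le\mathrm{poly}(T,1/\varepsilon)$.*

*For any $\mathcal D$, present $(x,y)\sim\mathcal D$ as the graph $G$ with features $X(x,\omega)$ and label $y$, where $\omega$ is drawn independently for each training or test example. Then greedy training of TREE-G on $M$ examples, with $a=1$ and any $d_{\max}\ge1$, has expected test error at most $\mathrm{err}(\mathcal L,\mathcal D)+\varepsilon$.*

The construction does not depend on $\mathcal D$, and the labels may be noisy. Conversely, greedy training with constant $d_{\max}$ runs in polynomial time. Over designed graphs, it therefore has exactly the power of efficient learning from examples.

Theorem 4.3 uses the effect of individual examples on the gain. We next determine what survives when small gains are ignored.

Define the population impurity of a tree as $\sum_u\Pr[u]\,\mathrm{Var}(y\mid u)$, summed over its leaves. The population gain of a split is the decrease in this quantity. A tree is *$\tau$-greedy* if:

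- each split has gain at least $\tau$, and within $\tau$ of the best gain at its node;
- no leaf has an available split of gain greater than $3\tau$;
- each leaf label contributes at most $\tau^2$ more to the error than the majority label would.

An *SQ learner* is a deterministic circuit that adaptively specifies Boolean circuits $\chi(x,y)$, receives $\mathbb E\chi$ up to an adversarial error $\sigma$, and outputs a hypothesis circuit. An *encoder* is a circuit that maps $x$ and independent random bits to a directed graph with binary features. Both are non-uniform.

**Theorem 4.4 (Approximate gains).** *Fix $a=1$ and a constant $d_{\max}\ge1$. For each $n$, let $\mu_n$ be a distribution on $\{0,1\}^n$ and $\mathcal F_n$ a class of Boolean functions. Examples are $(x,F(x))$, with $x\sim\mu_n$ and $F\in\mathcal F_n$ unknown. The following are equivalent.*

- *(a) For all $n,\varepsilon$, some SQ learner with size and $1/\sigma$ polynomial in $n,1/\varepsilon$ has error at most $\varepsilon$ for every $F$.*
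- *(b) For all $n,\varepsilon$, there are an encoder and a $\tau\in(0,1)$, with size and $1/\tau$ polynomial in $n,1/\varepsilon$, such that every $\tau$-greedy TREE-G tree has error at most $\varepsilon$ for every $F$.*

The proof also shows that ordinary training with minimum normalized gain $2\tau$, on a sufficiently large polynomial sample, is $\tau$-greedy with high probability.

## 5 Comparison with Other Methods

Let $y=\xi\cdot x\bmod2$ for an unknown $\xi\in\{0,1\}^n$.

**Corollary 5.1.** *There is an encoding of $x$ as a graph of polynomial size on which greedy TREE-G, with $a=1$ and a prescribed polynomial sample size, has expected error at most $0.01$ for every $\xi$ and every distribution of $x$. On the same graph data, with $x$ and $\xi$ uniform:*

1. *Every algorithm that uses only $2^{n/4}$ statistical queries, with values in $[-1,1]$ and tolerance $2^{-n/4}$, has expected error at least $1/2-2^{-\Omega(n)}$ for some valid answers.*
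2. *For every fixed kernel $k$, every predictor $\alpha_0+\sum_i\alpha_i k(G_i,\cdot)$ built on at most $2^{n/2}$ training graphs has expected squared loss at least $1/4-2^{-\Omega(n)}$.*

The squared loss of the tree equals its error, so item 2 compares like with like. Item 1 covers polynomially many steps of gradient descent on any polynomial-size GNN, when clipped population gradients carry adversarial inverse-polynomial errors. It does not cover precise small-batch gradient descent, which is itself universal.

Our comparison with feature engineering uses the following statement. It resolves a problem of Babai, Frankl and Simon (1986); see also Filmus et al. (2020).

**Inner-product lower bound** (arXiv:2612.21418). *The function $\xi\cdot x\bmod2$ has no constant-depth, unbounded-fan-in AND/OR formulas of size $2^{(\log n)^{O(1)}}$ whose inputs are indicators of rectangles $U\times U'\subseteq\{0,1\}^n\times\{0,1\}^n$ or their complements.*

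This is a recent preprint whose proof we have not checked. Only the next theorem depends on it.

**Theorem 5.2.** *Assume the inner-product lower bound, and let $N=2^{(\log n)^{O(1)}}$. There is no sequence of randomized feature maps $\Phi_n(x,\omega)\in\mathbb R^N$ such that, for every $\xi$ and every distribution of $x$, some ordinary threshold tree on $\Phi_n$ with at most $N$ leaves predicts $\xi\cdot x\bmod 2$ with error at most $0.1$.*

The maps need not be computable, and the tree may be found by any method. With $a=0$ and constant $d_{\max}$, TREE-G on a polynomial-size encoding is an ordinary tree on polynomially many precomputed features. Under the same assumption, it is therefore not universal without pointers, whatever graph is used.

## 6 Conclusion

On designed graphs, a pointer to the parent gives greedy tree induction the same learning power as gradient descent on designed networks. Exact gains yield all efficient learning from examples. Approximate gains yield SQ learning when the input distribution is fixed.

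Our proofs use a single deep tree, directed edges and $a=1$. For $a\ge2$, the losing options of earlier menus remain available, and the analysis does not apply. That case, undirected graphs and boosted shallow trees remain open.

## Appendix: Proofs

### A.1 Proof of Lemma 4.1

Extend the choices made so far arbitrarily to all rounds, so that true vertices are defined. Each available subset meets a block in nothing, everything, the true vertex, or all but the true vertex. Which case occurs does not depend on $w$. Neither does the part of the subset outside the blocks.

A split is of the first kind whenever its multiset of aggregated entries does not depend on $w$. The cycle type coincides with the target type when $d=0$. It gives $z=0$ when $d\ge1$, because the graph is acyclic. We may therefore ignore it.

**Root features.** An available subset contains both $o_0,o_1$ or neither. Hence $z$ is either $0$ or $A^df_{0,j}$. We have

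$$Af_{0,j}=1_{V^1}+e_{0,j}1_{\{o_*\}},\qquad A^df_{0,j}=A^{d-1}1_{V^1}\quad(d\ge2).$$

Each gate vertex receives edges from exactly half of each input block, so $A$ preserves the property of being constant on every block. Thus $z$ is constant on blocks and is determined by $e_{0,j}$. Its aggregate is a function of $e_{0,j}$, which settles depths $t\ge1$.

At the root we have $S=V$, and only the sum and mean with $d=1$ can vary. The sum is $|V^1|+e_{0,j}$, so a separating threshold has $0<\theta'<1$. When $e_{0,j}=0$, the generated sets are $V^1$ and its complement. Such a split executes option $j$.

**Other features.** Let $g$ be $f_{s,j}$ or $1_S\circ f_{s,j}$, where $s\ge1$. On each block, $g$ takes one value at the true vertex and one value at all other vertices. These values do not depend on $w$, and neither do the entries outside the blocks. This settles $d=0$.

Let $g_P(b)$ be the total weight of $g$ on the vertices of block $P$ with output $b$. Since outputs are balanced, $g_P(v_P)$ and $g_P(1-v_P)$ do not depend on $w$. On a gate block,

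$$(Ag)(Q,\beta)=\sum_{i=1}^4g_{P_i}(1-\beta_i). \tag{2}$$

This is a fixed function of $\beta\oplus(v_{P_1},\dots,v_{P_4})$. Hence its multiset on the block, or on the block's intersection with $S$, does not depend on $w$. Outside the gate blocks, $Ag$ is supported on the two sinks of layer $s$.

*Walk lengths $d\ge2$.* Each summand of (2) depends on one coordinate of $\beta$. By correlation immunity, $Ag$ gives equal weight to the two outputs of each gate block. This weight does not depend on $w$. Sinks have no outgoing edges, so $A^2g$ is independent of $w$ and constant on blocks. The same holds for all higher powers, so these splits are of the first kind.

*Walk length $d=1$.* Only the two sinks remain to be examined. Let $P^0,P^1$ be the two blocks of the exit wire of $(s,j)$. The sink in copy $r$ receives

$$g_{P^r}(1)+g_{P^{1-r}}(0)$$

plus a constant common to both sinks. Changing $e_{s,j}$ exchanges the two sink values. The multiset can therefore vary only if the aggregation includes exactly one of these sinks and their values differ.

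This excludes the source type and the subset $V$. It excludes the target type, because then $g$ is the same in both copies and the sink values agree. It excludes $S=S'_t$, since then $s=t-1$ and $g=0$.

We are left with the target-source type and $S=S_t$. This set contains a sink of layer $s$ only if $s\ge t$. If $s>t$, the exit wire is a gate whose block in the chosen copy lies entirely in $S_t$. Its two outputs have equal weight, and the sink values again agree.

**The remaining case.** Let $s=t$ and set $j_t=j$, which does not change $S_t$. On each wire that feeds layer $t+1$ in the chosen copy, $g$ is the indicator of the true vertex. So on $S_t$, the vector $z=Ag$ equals:

- the Hamming distance from the true vertex, on each gate block of layer $t+1$;
- $1+e_{t,j}$, at the sink of layer $t$;
- zero elsewhere.

Its minimum is 0 and its maximum is 4. Its sum is $32q_{t+1}+1+e_{t,j}$, where $q_{t+1}\ge1$ is the number of gates in layer $t+1$. The size $|S_t|$ does not depend on $w$, and the padding makes it larger than this sum.

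Thus the sum and the mean have thresholds that separate by $e_{t,j}$, and each such threshold has $0<\theta'<1$. The generated sets are the support of $z$ in $S_t$ and its complement. These are $S'_{t+1}$ and $S_{t+1}$. ∎

### A.2 Proof of Lemma 4.2

Let $\alpha\in[\gamma,1-\gamma]$ be the frequency of label $1-\ell$ at the node. Suppose $E$ consists of $C$, of $u$ further examples of label $\ell$, and of $b$ examples of label $1-\ell$, where $u+b\le2$. Put $k=c+u+b$. By (1),

$$\Delta(E)=\frac{N}{N-k}\cdot\frac{(k\alpha-b)^2}{k}=c\alpha^2+u\alpha^2-b\alpha(2-\alpha)+\delta,$$

where $0\le\delta\le b^2/k+k^2/(N-k)<\gamma^2$. In particular, $\Delta(C)>0$. A lead of $\gamma^2$ in the terms other than $\delta$ decides a comparison.

In (a), every option $j\ge1$ has $b\ge1$ and $u\le1$. Option 0 leads it by at least $2\alpha(1-\alpha)\ge\gamma^2$. In (b), the stated options lead all others by at least $\alpha^2\ge\gamma^2$. In (c), option 0 leads every option with nonempty $W_j$ by $\alpha(2-\alpha)\ge\gamma^2$. ∎

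### A.3 Proof of Theorem 4.3

It suffices to obtain excess error $O(\varepsilon)$ for $\varepsilon\le0.1$.

**Preparing the learner.** The gain is unchanged when the two labels are exchanged, so the program will learn the labels only up to a global flip. We modify $\mathcal L$ to compute two hypotheses: its usual one, and the complement of the one obtained from complemented labels. It selects between them on $O(\varepsilon^{-2})$ held-out examples. For either $\lambda\in\{0,1\}$, training on labels $y\oplus\lambda$ then gives a hypothesis $h$ with

$$\mathbb E\,\mathrm{err}(h\oplus\lambda)\le\mathrm{err}(\mathcal L,\mathcal D)+\varepsilon. \tag{3}$$

We also put uniform random bits in each tag and treat them as extra coordinates of $x$. The learner takes its coins from its first example, and so becomes deterministic. After renaming and polynomially enlarging the parameters, it has size at most $T$, and $m,n,1/\varepsilon\le T$.

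**Tags.** Let $K$ be a sufficiently large constant divisible by 10. Put $s=KT^3$ and $J=Ts^2$. The program below uses $B=\mathrm{poly}(T)$ *working buckets*, where $B\ge2J(n+1)$. The value of $B$ does not depend on the next three parameters:

$$I=TBs^2,\qquad H=2s(B+1),\qquad M=KH^2T^3.$$

Each working bucket has $I$ cells. There is also one *data bucket*, with cells $(k,b)\in[J]\times\{0,1\}$.

A tag places its example in at most one bucket. Each bucket has probability $s/M$, and the cell within it is uniform. Examples in no bucket are *unmarked*. The tag contains an indicator bit for each union of cells used below, and $w=(x,\omega)$.

**The program.** Round 0 has a single option, whose exit set is the first working bucket. Four phases follow.

1. *Preparing majority buckets.* Take a fresh bucket and offer its $I$ cells as options for $0.6s$ consecutive rounds. Prepare as many such buckets as the later phases need.

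2. *Preparing minority buckets.* Take a fresh bucket with cells $W_j$. Perform $1.1s$ probes with these cells and $Z=\emptyset$, using a new majority bucket as $C$ each time. Prepare as many such buckets as phase 3 needs.

3. *Reading.* For each data cell $(k,b)$, perform $n+1$ probes. In the first, $Z$ is the cell. In the others, $Z$ is its intersection with $\{x_i=1\}$, for $i=1,\dots,n$. Each probe uses the cells of a fresh bucket as the $W_j$. It uses a new majority bucket as $C$ if $b=1$, and a new minority bucket if $b=0$. Record whether option 0 wins.

4. *Learning.* Treat each cell whose first recorded bit is 1 as an example, with label $b$ and with coordinates given by its other $n$ recorded bits. Order these examples by $k$ and give the first $m$ to the learner, padding arbitrarily if necessary. Evaluate its hypothesis $h$ at $x$. During each layer of this computation, offer the cells of a fresh bucket. The last round $R$ has the single exit bit $h(x)$.

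Every exit bit before round $R$ is either a tag bit or has the form $\omega_1x_i\oplus\omega_2$ for two tag bits. One gate suffices for it, and rounds 0 and 1 use only tag bits. The recorded bits enter through ports and are copied forward. So this is a menu program of polynomial size, and its number of rounds and buckets does not depend on $I$ or $M$. Let $G$ and $X$ be its graph and features.

The only root exit bit is constant below the root. By Lemma 4.1, greedy training on the spine therefore executes a best option in each round, and it stops if no option has positive gain.

**A typical sample.** Put $p=\Pr[y=1]$. Let $\lambda$ be the majority label among the unmarked training examples, with a tie resolved as 0. Call an example *selected* if it lies in a data cell $(k,b)$ with $b=y\oplus\lambda$. Consider the following events.

- **E1.** Every bucket holds between $0.9s$ and $1.1s$ examples. No cell holds two examples, and no two data examples share an index $k$.
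- **E2.** In every bucket, each label $\ell$ occurs at least $\varepsilon s/2$ times and at most $(\Pr[y=\ell]+0.05)s$ times.
- **E3.** Among the unmarked examples, $\lambda$ leads by more than $H$. Every subset of the sample that contains all unmarked examples has mean label within $\varepsilon/2$ of $p$.
- **E4.** The root option has positive gain.
- **E5.** At least $m$ examples are selected.

By Chernoff and union bounds, E1 fails with probability at most
$$O(Be^{-\Omega(s)})+Bs^2/I+s^2/J=O(\varepsilon).$$
Under E1, at most $H$ examples are marked.

Now suppose $\varepsilon\le p\le1-\varepsilon$. Then E2 fails with probability $O(Be^{-\Omega(\varepsilon s)})=O(\varepsilon)$.

Condition on tags satisfying E1 and on the marked examples. The number of ones among the unmarked labels is binomial, and each of its values has probability $O(1/\sqrt{\varepsilon M})$. The first part of E3 excludes $O(H)$ values, and E4 excludes at most one. These have total probability $O(H/\sqrt{\varepsilon M})=O(\varepsilon)$. The second part of E3 fails with probability $O(\varepsilon)$, by Hoeffding's inequality and $H/M\le\varepsilon/8$.

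For E5, condition instead on which examples are marked and on the unmarked labels. This fixes $\lambda$. For a data example, $b\oplus y\oplus\lambda$ is then a uniform bit independent of $(x,y,k)$. Each data example is selected independently with probability $1/2$, so E5 fails with probability $O(\varepsilon)$.

The same observation gives the distribution of the selected examples. Order them by $k$, breaking ties by position in the sample, and extend the list with fresh draws if needed. The first $m$ entries are independent draws from $\mathcal D$, independent of $\lambda$. The hypothesis $h^*$ trained on them with labels $y\oplus\lambda$ therefore satisfies (3).

**Execution under E1–E5.** The root splits by E4. Every spine node of depth at most $R$ contains all unmarked examples. By E3, $\lambda$ is its strict majority label, and both labels have frequency at least $\gamma=\varepsilon/2$. The inequality in Lemma 4.2 holds whenever $\varepsilon s/2\le c\le1.1s$, since $4/c\le8\varepsilon^2/K$ and $N\ge M-H$.

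By (1), a single example has gain $\frac N{N-1}(y-\bar y)^2$. This is positive, and it is strictly larger for label $1-\lambda$. So each round of phase 1 removes one example, which has label $1-\lambda$ if the bucket still contains that label.

By E3, $\Pr[y\ne\lambda]\le0.55$. By E2, a bucket thus starts with at most $0.6s$ examples of label $1-\lambda$. A prepared majority bucket consequently holds at least $0.3s$ examples, all of label $\lambda$.

In phase 2, Lemma 4.2(b) removes one example of label $\lambda$ from the bucket per probe, as long as one remains. After that, Lemma 4.2(c) leaves the bucket unchanged. A prepared minority bucket therefore holds at least $\varepsilon s/2$ examples, all of label $1-\lambda$.

In phase 3, the set $C$ has label $\lambda\oplus b\oplus1$. By Lemma 4.2(a) and (b), option 0 wins exactly when $Z$ holds a selected example. Selected examples are never removed. The recorded bits thus describe exactly the selected examples, with labels $y\oplus\lambda$.

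Every round of phase 4 before the last offers a singleton of positive gain. The spine therefore reaches round $R$, with $h=h^*$.

**Test error.** We no longer assume E2–E5 or any bound on $p$. Let $\mathcal H$ consist of the two constants, the hypotheses $h$ arising from all strings of recorded bits, and their complements. Then $|\mathcal H|\le2^{B+2}$. With probability $1-O(\varepsilon)$, every member of $\mathcal H$ has empirical error within $\varepsilon$ of its true error.

Let $u$ be the last spine node of depth at most $R$. Either $u$ is a leaf, or it splits on $h$ and its children are leaves by Lemma 4.1. On examples that reach $u$, the tree therefore agrees with some $\hat h\in\mathcal H$.

On the training examples at $u$, majority labeling makes $\hat h$ at least as accurate as either constant. If $u$ has depth $R$, then $\hat h$ is also at least as accurate as $h$ and $1-h$. This remains true if the final split has zero gain, because then one side is empty or both sides have the same mean label.

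Under E1, at most $H\le\varepsilon M$ training examples miss $u$. A test example misses $u$ only if it is marked, which has probability at most $\varepsilon$. So, outside an event of probability $O(\varepsilon)$, the test error exceeds that of each of these competitors by at most $O(\varepsilon)$.

If $p\notin[\varepsilon,1-\varepsilon]$, a constant has error below $\varepsilon$. Otherwise E1–E5 hold with probability $1-O(\varepsilon)$, in which case $h^*\oplus\lambda$ is a competitor. Taking expectations and applying (3) completes the proof. ∎

### A.4 Proof of Theorem 4.4

Constant factors in $\varepsilon$ are immaterial. The root impurity is at most $1/4$, so a $\tau$-greedy tree has at most $1/(4\tau)$ splits. Since $\min(p,1-p)\le2p(1-p)$, its error is at most twice its impurity plus $2\tau$.

**(b) implies (a).** The entries of $z$ are integers between 0 and $|V|^{d_{\max}}$. All aggregates, and all numbers $z_v$ and $|S|z_v$, lie in a fixed set of polynomially many rationals. So polynomially many thresholds represent all possible splits, including their generated subsets. There are then $2^{\mathrm{poly}}$ trees with at most $1/\tau+1$ splits.

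By Hoeffding's inequality, we can fix polynomially many random strings for the encoder with the following property. For every $x$, every such tree and every set of its leaves, the fraction of strings that send $x$ to this set is within $\tau^2/100$ of the true probability.

Using one query per string, we can estimate the masses $m_b=\Pr[\text{reach }u,\ y=b]$ within $\tau^2/50$. The impurity $m_0m_1/(m_0+m_1)$ is 1-Lipschitz in each nonnegative argument. Hence all gains are estimated within $\tau/2$.

Take the best estimated split whenever its estimated gain is at least $2\tau$, and label leaves by estimated majority. The resulting tree is $\tau$-greedy, so its error is at most $\varepsilon$. Output its majority vote over the fixed strings. The vote is wrong on $x$ only if the tree is wrong on $x$ with probability at least $0.49$. Its error is therefore at most $3\varepsilon$.

By the same union bound, a polynomial sample estimates all these masses equally well with high probability. This proves the remark following the theorem.

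**(a) implies (b).** We may assume that $\sigma\le\varepsilon$ is a power of two. All grids below are dyadic. Put $p=\mathbb Ey$ and $\mathrm{cov}(\phi)=\mathbb E[\phi(x)(y-p)]$. For a query $\chi$, put $\phi_\chi=\chi(\cdot,1)-\chi(\cdot,0)$. As in Bshouty and Feldman (2002), we separate the part that depends on the labels:

$$\mathbb E\chi=\mathbb E\chi(x,0)+p\,\mathbb E\phi_\chi+\mathrm{cov}(\phi_\chi). \tag{4}$$

Hard-wire a polynomial sample from $\mu_n$ that estimates the first two expectations on the right within $\sigma/16$, for every query the learner can specify. Such a sample exists by a union bound. To answer a query, it now suffices to know $p$ within $\sigma/8$ and $\mathrm{cov}(\phi_\chi)$ within $\sigma/2$.

*An initial signal.* For each guess $\hat p$ on a grid of spacing $\sigma/8$, run the learner using (4) with all covariances replaced by 0. Call the resulting functions $\phi_\chi$ and final hypotheses the *seeds*. They form a list of polynomial length that does not depend on $F$.

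Suppose every seed has $|\mathrm{cov}|\le\sigma/2$. Then the run with the correct guess receives valid answers, and its hypothesis $h$ has error at most $\varepsilon$. Hence $\mathrm{Var}(y)\le\mathrm{cov}(h)+\varepsilon\le2\varepsilon$, and every tree has impurity at most $2\varepsilon$. We may therefore assume that some seed has $|\mathrm{cov}|>\sigma/2$.

*Gains as covariances.* Let $\eta$ be a power of two equal to a sufficiently small constant times $\sigma^4$. For a program with last round $R$, choose a power of two $\rho\in[\eta^2/(2R),\eta^2/R]$. Set

$$\rho_0=\rho\eta^4,\qquad\rho_t=\rho\quad(1\le t<R),\qquad\tau=\rho_0\eta^4.$$

The tag assigns an example to at most one round, choosing round $t$ with probability $\rho_t$. It also contains a uniform number $U\in[0,1)$ with sufficiently many bits. To *offer* a function $\phi:\{0,1\}^n\to[-1,1]$ in round $t$ means to offer the exit set

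$$E=\{\text{assigned to round }t,\ \ U<\tfrac12+\eta\phi(x)\}.$$

The spine node of depth $t$ has mass $1-O(\eta^2)$ and mean label $\bar y=p+O(\eta^2)$. It contains every example assigned to round $t$. Thus
$$\Pr[E]=\rho_t\big(\tfrac12+O(\eta)\big),\qquad\mathbb E[1_E(y-\bar y)]=\rho_t\big(\eta\,\mathrm{cov}(\phi)+O(\eta^2)\big).$$
By the population form of (1), the gain is

$$2\rho_t\eta^2\big(\mathrm{cov}(\phi)^2+O(\eta)\big). \tag{5}$$

Splits of the second kind in Lemma 4.1 have gain $O(\rho_0)=O(\rho\eta^4)$. Suppose some offered function has $|\mathrm{cov}|\ge\sigma/8$. Then a $\tau$-greedy tree must execute an option of the current round, and the winner maximizes $\mathrm{cov}^2$ up to $O(\eta)$.

*The program.* Offer all seeds in rounds 0 and 1, and in every round used only to advance a computation. The encoder supplies these exit bits as part of $w$. Let $g$ be the winner of round 1, and put $\kappa=\mathrm{cov}(g)$. By (5), $|\kappa|\ge\sigma/4$.

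For a query function $\phi$, the ratio $u^*=\mathrm{cov}(\phi)/\kappa$ lies in $[-4/\sigma,4/\sigma]$. To compare it with a number $u$ in this interval, offer

$$\phi_\pm=\frac g2\pm\frac\sigma{16}(\phi-ug).$$

Both functions take values in $[-1,1]$, and one of them has $|\mathrm{cov}|\ge\sigma/8$. Moreover,

$$\mathrm{cov}(\phi_+)^2-\mathrm{cov}(\phi_-)^2=\frac{\sigma\kappa^2}{8}(u^*-u).$$

By the choice of $\eta$, the winner gives the sign of $u^*-u$ whenever $|u^*-u|>\sigma/16$. Binary search therefore finds $\hat u$ within $\sigma/4$ of $u^*$. If $\hat\kappa\in[-1,1]$ is within $\sigma^2/16$ of $\kappa$, then

$$|\hat\kappa\hat u-\mathrm{cov}(\phi)|\le\frac\sigma4+\frac4\sigma\cdot\frac{\sigma^2}{16}=\frac\sigma2.$$

The program runs the learner in this way for every pair $(\hat p,\hat\kappa)$ on grids of spacings $\sigma/8$ and $\sigma^2/16$. At least one run receives valid answers throughout. In the last round, the exit bits are the values at $x$ of all the resulting hypotheses. The program has polynomial size, and $R$ does not depend on $\rho$, so the parameters are well defined.

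One final option has error at most $\varepsilon$, and splitting on it would leave impurity at most $\varepsilon$ below that node. A $\tau$-greedy tree therefore leaves at most $\varepsilon+3\tau$ there, since further splits cannot increase impurity. The earlier side branches have total mass at most $\eta^2$. The total impurity, and hence the error, is $O(\varepsilon)$. ∎

### A.5 Proof of Corollary 5.1

Gaussian elimination predicts correctly whenever the test point lies in the span of the $m$ training points. Among any $m+1$ vectors, at most $n$ lie outside the span of the others. By symmetry, its error is at most $n/(m+1)$. Apply Theorem 4.3 with $m=200n$ and $\varepsilon=0.005$.

The lower bounds are the standard orthogonality arguments (see Blum et al. 1994), which are unaffected by the tags. The functions $\psi_\xi=(-1)^{\xi\cdot x}$ are orthonormal in $L^2(x,\omega)$.

For item 1, fix the algorithm's coins. Write a query as $g_0(x,\omega)+(-1)^yg_1(x,\omega)$, where $\|g_1\|_2\le1$. By Bessel's inequality, the answer $\mathbb Eg_0$ is valid for all but $2^{n/2}$ secrets. Answering in this way throughout is therefore valid for all but a $2^{-n/4}$ fraction of secrets, and it yields one fixed hypothesis. The mean absolute correlation of that hypothesis with $\psi_\xi$ is at most $2^{-n/2}$.

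For item 2, the training graphs are independent of $\xi$. Given them, every allowed predictor $h$ lies in a fixed space that contains the constants and has dimension at most $2^{n/2}+1$. A predictor outside $L^2$ has infinite loss. The mean squared norm of the projection of $\psi_\xi$ on the square-integrable part of this space is at most $(2^{n/2}+1)/2^n$. The claim follows from $h-y=\frac12\big(\psi_\xi-(1-2h)\big)$. ∎

### A.6 Proof of Theorem 5.2

Suppose such maps exist, and fix $\xi$. There are finitely many inputs $x$. By the minimax theorem, some finite mixture of trees errs with probability at most $0.11$ on every $x$, where the probability is over the tree and $\omega$.

We now sample, as in Newman (1991). By Hoeffding's inequality and a union bound over $(\xi,x)$, there is one list of $O(n)$ tags on which every mixture has average error at most $0.15$ at every $x$. Sampling again gives, for each $\xi$, a list of $O(n)$ trees such that at most a $0.2$ fraction of tree–tag pairs err at any $x$.

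For each listed tag and each feature, replace the feature value by its rank among the values at all $2^n$ inputs. Replace the thresholds accordingly. The ranks have $O(n)$ bits and depend only on $x$. The descriptions of the trees depend only on $\xi$.

Describe a tree by listing the tests on each path to a leaf labeled 1, with each test naming its feature by an indicator vector. The tree is then evaluated by an OR over paths, an AND over tests, an OR over features, and a comparison of two integers. This is a fixed circuit of constant depth and size $\mathrm{poly}(N,n)$.

Polynomial-size constant-depth circuits distinguish strings with at most a $0.2$ fraction of ones from strings with at least a $0.8$ fraction (Ajtai 1983). Applying such a circuit to the outputs of all tree–tag pairs computes $\xi\cdot x\bmod2$ exactly.

Every input bit of the combined circuit depends on $\xi$ alone or on $x$ alone, so it is the indicator of a rectangle. Unfolding the circuit gives a constant-depth formula of size $2^{(\log n)^{O(1)}}$. This contradicts the inner-product lower bound. ∎
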